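# Discrimination-Free Insurance Pricing with Unknown Individual Noise Rates and a Known Quadratic Variance Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrimination-free premium is built from group-specific predictors, which often have to be trained on a randomized copy of the sensitive attribute. Zhang, Liu and Shi state risk bounds of order $n^{-1/2}$ when all policyholders share one noise rate, either known or estimated from an anchor point. We let the noise rate be an unknown, arbitrary function of the covariates and the true attribute, provided reports stay uniformly better than random. We assume squared loss, a correctly specified bounded class of finite pseudo-dimension, a known non-Bernoulli quadratic variance function, and bounded conditional fourth moments. Our estimator needs no anchor point. Up to logarithms, its excess risk is of order $n^{-1/2}$ when the groups overlap and $n^{-1/4}$ in general. The first exponent is minimax optimal for any fixed number of groups, and the second for three or more. For a known common rate and a Lipschitz, strongly convex loss, we also improve $n^{-1/2}$ to $n^{-1}\log n$ under overlap, without correct specification.

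*Keywords: Discrimination-free premium; Randomized response; Unknown noise rate; Overlap; Minimax rate*

## 1 Introduction

The discrimination-free premium of Lindholm et al. (2022) averages group-specific expected claims over a fixed distribution of the sensitive attribute. Insurers are often not permitted to observe that attribute. Zhang, Liu and Shi (2025), henceforth ZLS, propose that a trusted third party (TTP) train on a privatized version instead.

Their main result, Theorem 4.3, has error of order $\sqrt{V/n}$ for a class of dimension $V$ and a known noise rate. Their Theorem 4.5 treats an unknown rate. It requires an anchor point, meaning a covariate value that determines the group, and two assumptions on the tails and bias of the noise estimator.

These results leave three difficulties.

- The usual pricing losses are curved, so $n^{-1/2}$ may be too slow.
- The premium needs every group to be represented at every covariate value, which rules out anchor points among those covariates.
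- Policyholders who misreport, or who choose their own privacy level, need not share one noise rate.

We make three contributions. Let $\lambda$ be a lower bound on the probability that the attribute is retained rather than redrawn, and put $r_0=\sqrt{V/(n\lambda^2)}$.

First, for a common rate and a Lipschitz, strongly convex loss, we sharpen the ZLS bound. The error is of order $r_0^2$ under overlap, up to a logarithm, and an error in the noise rate then enters quadratically (Theorem 1).

Second, our main result removes the common rate, the anchor point, both estimator assumptions and the boundedness of the loss (Theorem 4). In exchange it needs squared loss, a correctly specified mean and second-moment information. Its assumptions are therefore not nested with those of ZLS Theorem 4.5.

Third, we prove lower bounds (Theorems 2 and 5). Fix $K\ge3$ groups and $\lambda\le1/4$. Suppose each group has conditional probability at least $\tau\in[0,1/(8K)]$. In the squared-loss benchmark model of Section 3.3, the minimax excess risks are as follows, up to logarithms and constants depending on $K$.

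| Noise rate | Minimax excess risk |
|---|---|
| known and common | $\min\{1,\ r_0,\ r_0^2/\tau\}$ |
| unknown and individual | $\min\{1,\ \sqrt{r_0},\ r_0/\tau\}$ |

Passing from the first row to the second replaces the effective sample size $n\lambda^2/V$ by its square root.

Section 2 discusses earlier work, Section 3 fixes the setting, Section 4 states the results and Section 5 concludes. Algorithms, comments on the assumptions and proofs are in the Appendix.

## 2 Relation to Existing Literature

### 2.1 Learning with a Known Mechanism

Unbiased loss correction was developed by Natarajan et al. (2013) and van Rooyen and Williamson (2018). The latter also give conditions under which fast rates survive corruption. Mozannar et al. (2020) study fair learning with randomized attributes. Ma et al. (2024), Kormos and van der Vaart (2026) and Chua et al. (2026) treat other problems in which only part of each record is privatized.

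Theorem 1 applies the star estimator of Audibert (2007) to the corrected loss, with an analysis in the spirit of Liang et al. (2015). What it adds is the dependence on overlap, which Theorem 2 shows to be sharp.

### 2.2 Unknown and Heterogeneous Noise

Anchor methods estimate noise rates that do not vary with the covariates (Scott, 2015; Patrini et al., 2017). Heterogeneous privacy levels are studied by Chaudhuri and Courtade (2024) and Aliakbarpour et al. (2025), with the levels available to the analyst. Mahajan (2006) identifies regressions under covariate-dependent misclassification by means of an additional variable.

The closest precedent for Theorem 4 is Chen, Hu and Lewbel (2008). They identify a regression on a misclassified binary variable from a vanishing third moment of the error, so the idea of using outcome moments is not ours. Our result is a finite-sample bound for any number of groups. It requires neither separated group means nor any regularity of the noise rates and group probabilities. We are not aware of an earlier bound of this kind.

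### 2.3 Sequential Estimation

Algorithm 2 adapts exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021; Foster et al., 2022) and uses the multiplicative factor of Catoni (2012). That method reduces learning to a one-round game. The model-specific work here is to bound the value of that game and to prove matching lower bounds.

## 3 Pricing Framework and Problem Setup

### 3.1 Pricing Rules

Let $X$ be the features sent to the TTP, $D\in[K]$ the sensitive attribute with $K\ge2$, and $Y$ the claim. Write
$$\mu_k(x)=\mathbb E[Y\mid X=x,D=k],\qquad \eta_k(x)=\mathbb P(D=k\mid X=x).$$
For a reference distribution $\mathbb P^*$, the discrimination-free price is $h^*=\sum_k\mathbb P^*(k)\mu_k$. It is estimated by $\hat h=\sum_k\mathbb P^*(k)\hat f_k$.

### 3.2 Data Setting

The TTP observes $n\ge2$ independent copies of $(X,Y,S)$, where
$$\mathbb P(S=k\mid X,Y,D)=\Lambda(X,D)\mathbf 1\{D=k\}+\frac{1-\Lambda(X,D)}K,\qquad 0<\lambda\le\Lambda\le1. \tag{1}$$
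For $K=2$, this covers every reporting error that is independent of $Y$ given $(X,D)$ and has conditional probability at most $(1-\lambda)/2$.

The ZLS mechanism is the constant case $\Lambda\equiv\lambda=\pi-\bar\pi$. Their constant $C_1$ equals $\frac1K+\frac{K-1}{K\lambda}$, which lies between $1/(2\lambda)$ and $1/\lambda$.

### 3.3 Inference Problem

Let $\mathcal F$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $V\ge1$. We assume the usual measurability conditions, finite risks and the existence of empirical minimizers. The risk and excess risk are
$$\mathcal R(f)=\mathbb E\,L(f_D(X),Y),\qquad \mathcal E(f)=\mathcal R(f)-\inf_{g\in\mathcal F^K}\mathcal R(g).$$
We read the ZLS theorems as bounds on $\mathcal E$, as the later version of their paper does for known noise.

**Definition (Overlap deficit).** For $0\le\tau\le1/K$, let
$$\Phi(\tau)=\sum_{k=1}^K\mathbb E\,(\tau-\eta_k(X))_+ .$$

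We always have $\Phi(\tau)\le K\tau$. We say that *overlap $\tau$* holds if $\eta_k(X)\ge\tau$ almost surely for all $k$, that is, if $\Phi(\tau)=0$. Under overlap $\tau>0$, squared loss and $\mu_k\in\mathcal F$, Jensen's inequality turns excess risk into pricing error:
$$\mathbb E_X(\hat h-h^*)^2\le \tau^{-1}\max_k\mathbb P^*(k)\;\mathcal E(\hat f).$$

Throughout, $C$ and $c$ are positive absolute constants, $\delta\in(0,1)$, and
$$d=V\log(en)+\log(2K/\delta),\qquad r=\sqrt{d/(n\lambda^2)},\qquad r_0=\sqrt{V/(n\lambda^2)}.$$

**Definition (Benchmark model).** The loss is squared error. The class $\mathcal F$ consists of all $f:\{0,1,\dots,V\}\to[0,1]$ with $f(0)=1/2$, and every $\mu_k$ lies in $\mathcal F$. The claim takes values in $\{-1/2,1/2,3/2\}$ and has variance $1/2$ given $(X,D)$.

This class has pseudo-dimension $V$. The model meets the loss and outcome assumptions of both upper bounds below.

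## 4 Discrimination-free Pricing with Privatized Attributes

### 4.1 Pricing with a Known or Estimated Common Noise Rate

Given $\hat\lambda\in(0,1]$, which may depend on the data in any way, the corrected risk of group $k$ is
$$\hat R_k(g)=\frac1n\sum_{i=1}^n\Big(\mathbf 1\{S_i=k\}-\frac{1-\hat\lambda}K\Big)L(g(X_i),Y_i). \tag{2}$$
Algorithm 1 minimizes (2) over $\mathcal F$, and then over the segments joining that minimizer to $\mathcal F$.

**Assumption L.** There are $G,\alpha>0$ such that $L(\cdot,y)$ is $G$-Lipschitz on $[0,1]$ and
$$L\big(\tfrac{u+v}2,y\big)\le\tfrac12L(u,y)+\tfrac12L(v,y)-\tfrac\alpha4(u-v)^2\qquad(u,v\in[0,1]).$$

**Theorem 1.** *Suppose $\Lambda\equiv\lambda$ and Assumption L holds. Put $\zeta=|\hat\lambda/\lambda-1|$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathcal E(\hat f)\le\inf_{0<\tau\le1/K}\Big\{\frac{CG^2}{\alpha\tau}\Big(r^2+\frac{\zeta^2}K\Big)+\alpha\,\Phi(\tau)\Big\}.$$

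**Remark 1.** With a known rate and overlap $\tau$, the bound is of order $d/(n\lambda^2\tau)$. The class may be nonconvex and misspecified. For an estimated rate, $\zeta\le2|\hat C_1-C_1|$, so the theorem also applies to the noise estimator of ZLS.

**Remark 2.** The rate $n^{-1/2}$ is retained when overlap fails. A routine argument, given at the end of Appendix C.1, shows that the same estimator satisfies
$$\mathcal E(\hat f)\le CG\lambda^{-1}\sqrt{(KV+\log(1/\delta))/n}+G\zeta$$
with probability at least $1-\delta$. The factor $\sqrt K/\lambda$ replaces the ZLS factor $C_1K/\mathbb P(S=k^*)$, which is of order $K^2/\lambda$ for balanced groups.

For known noise and $\lambda\le1/2$, Theorem 1 is sharp up to logarithms for every overlap profile, including its dependence on $K$.

**Theorem 2.** *Let $\Lambda\equiv\lambda\le1/2$ be known. Let $\varphi$ be continuous and convex on $[0,1/K]$, with $0\le\varphi(\tau)\le K\tau$. For every estimator, some distribution in the benchmark model has $\Phi\le\varphi$ and*
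$$\mathbb E\,\mathcal E(\hat f)\ge c\min\Big\{1,\ \inf_{0<\tau\le1/K}\big(r_0^2/\tau+\varphi(\tau)\big)\Big\}.$$

### 4.2 Pricing with Unknown Individual Noise Rates

Now let $\Lambda$ be any measurable function satisfying (1). The weights in (2) are unavailable, and we do not try to estimate them.

**Assumption M.** The loss is squared error and $\mu_k\in\mathcal F$ for all $k$. There are a known statistic $U=U(X,Y)$ and a known $b\ge2$ with
$$\mathbb E[U\mid X,D]=\mu_D(X)^2,\qquad \mathbb E[2+Y^2+U^2\mid X]\le b^2 .$$

Suppose $\mathrm{Var}(Y\mid X,D)=v_0+v_1\mu+v_2\mu^2$ with known coefficients and $v_2\ne-1$. Then one may take $U=(Y^2-v_1Y-v_0)/(1+v_2)$, and a bound on the conditional fourth moment supplies $b$. This covers Poisson claims, where $U=Y(Y-1)$. It also covers Gaussian, gamma and negative binomial claims with known dispersion.

At a fixed covariate value, the unknowns form a *local model* $\omega=(\theta,p,a)$. Here $\theta\in[0,1]^K$ holds the group means, $p$ is the vector of group probabilities, and $a_k\in[0,p_k]$ stands for $p_k\Lambda(x,k)$. With $v(t)=(1,t,t^2)$, define
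$$m_k(\omega)=a_kv(\theta_k)+z,\qquad z=\frac1K\sum_l(p_l-a_l)v(\theta_l),\qquad m(\omega)=(1,m_1,\dots,m_K). \tag{3}$$
Let $Z\in\mathbb R^{1+3K}$ have first coordinate $1$ and $k$th block $\mathbf 1\{S=k\}(1,Y,U)$. By (1), $\mathbb E[Z\mid X]$ equals $m$ at the true local model. The next lemma shows that these observable moments control the means, whatever the noise rates are. Vector norms are Euclidean.

**Lemma 3.** *Any two local models satisfy*
$$\sum_k(p'_ka_k+p_ka'_k)(\theta_k-\theta'_k)^2\le10\,\|m(\omega)-m(\omega')\|.$$

The lemma does not give a plug-in estimator, because $\mathbb E[Z\mid X]$ involves the arbitrary functions $\eta$ and $\Lambda$. Algorithm 2 avoids estimating it and pays only for the complexity of $\mathcal F$.

**Theorem 4 (Main result).** *Suppose (1) and Assumption M hold. Algorithm 2, which is not given $\Lambda$, $\lambda$ or $\eta$, satisfies with probability at least $1-\delta$*
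$$\mathcal E(\hat f)\le\inf_{0<\tau\le1/K}\Big\{\frac{CbK^{3/2}\,r}{\tau}+\Phi(\tau)\Big\}.$$
*In particular, the excess risk is at most $CbK^{3/2}r/\tau$ under overlap $\tau$, and at most $CK^{5/4}\sqrt{br}$ without overlap.*

**Theorem 5.** *Let $\lambda\le1/4$ and $0\le\tau\le1/(8K)$. For every estimator, there are a benchmark distribution with overlap $\tau$ and a function $\Lambda$ with values in $[\lambda,4\lambda]$ such that*
$$\mathbb E\,\mathcal E(\hat f)\ge\begin{cases}c_K\min\{1,\sqrt{r_0},\,r_0/\tau\},&K\ge3,\\ c\min\{1,r_0\},&K=2.\end{cases}$$
*Here $c_K>0$ depends only on $K$, and $r_0/0=\infty$.*

**Remark 3.** The table in the Introduction follows by taking $\delta=1/n$ in Theorems 1 and 4, and $\varphi(t)=K(t-\tau)_+$ in Theorem 2. For $K=2$, we show Theorem 4 to be sharp only under fixed positive overlap.

## 5 Conclusion

Under Assumption M and overlap, the rate that ZLS obtain with a known common noise rate is attainable, up to a logarithm, with unknown individual rates. With a known common rate, overlap and a curved loss, that rate can be squared.

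Three questions remain. Algorithm 2 uses $n^{O(KV)}$ experts and is not computationally efficient. The power of $K$ in Theorem 4 has not been optimized. For two groups with weak overlap, Theorems 4 and 5 do not match.

## Appendix A Algorithms

### A.1 Algorithm 1: Common Noise Rate

**TTP input:** the sample, $\mathcal F$, $L$ and $\hat\lambda$.

For each $k$:

1. Let $\tilde f_k$ minimize $\hat R_k$ over $\mathcal F$.
2. Let $\hat f_k$ minimize $\hat R_k$ over $\{t\tilde f_k+(1-t)f:\ f\in\mathcal F,\ t\in[0,1]\}$.

**TTP output:** $\hat f$ and $\hat h$.

### A.2 Algorithm 2: Unknown Individual Noise Rates

**TTP input:** the sample, $\mathcal F$, $U$, $b$ and $\delta$. Set $\beta=\sqrt{d/(Kn)}/(4000b)$.

1. Round the functions in $\mathcal F$ down to multiples of $1/n$. Form $\mathcal F_0$ by keeping one rounded function for each vector of values on the first $\lfloor n/2\rfloor$ covariates.

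2. An *expert* $j$ is a triple $(g^j,\lambda_j,\tau_j)\in\mathcal F_0^K\times\{1/n,2/n,\dots,1\}^2$. Let $N$ be the number of experts and set $M_{j,0}=1$. Let $\mathcal A_j$ be the set of pairs $(p,a)$ with $p$ a probability vector and $\lambda_jp_k\le a_k\le p_k$ for all $k$.

3. Number the remaining observations $t=1,\dots,T$. In round $t$, put $w_j=M_{j,t-1}/\sum_iM_{i,t-1}$. For each $x$, define
$$\ell_j(x,h,p)=\lambda_j\tau_j\sum_k\big[p_k(h_k-g^j_k(x))^2-(\tau_j-p_k)_+\big],$$
$$\Psi_j=\beta\ell_j(x,h,p)-\langle\phi^j,m(g^j(x),p,a)\rangle+\frac{b^2}2\Big(\|\phi^j\|^2+\sum_iw_i\|\phi^i\|^2\Big).$$
Let $(h_t(x),\phi_t(x))$ be the minimum-norm minimizer of $\max_j\max_{(p,a)\in\mathcal A_j}\Psi_j$ subject to
$$h\in[0,1]^K,\qquad \phi^j\in\mathbb R^{1+3K},\qquad\|\phi^j\|\le1,\qquad\sum_jw_j\phi^j=0.$$
Update $M_{j,t}=M_{j,t-1}\,\psi(\langle\phi^j_t(X_t),Z_t\rangle)$, where $\psi(y)=1+y+y^2/2>0$.

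**TTP output:** $\hat f=T^{-1}\sum_th_t$ and $\hat h$.

## Appendix B Deferred Discussion on Assumptions

### B.1 The Statistic $U$ Cannot Simply Be Dropped

Take two equally likely groups, no covariates, and Bernoulli claims with means $1/2\pm s$. The law of $(Y,S)$ depends only on $\lambda s$. The pairs $(\lambda,s)=(1/4,1/4)$ and $(1/2,1/8)$ are therefore indistinguishable. No estimator is consistent for both, although the rate is common and the overlap is perfect.

### B.2 The Error in an Estimated Rate

In the same example with squared loss, the population minimizers of (2) are $1/2\pm s\lambda/\hat\lambda$, provided these lie in $[0,1]$. Their excess risk is $s^2(\lambda/\hat\lambda-1)^2$. A fixed error in the noise rate thus leaves a bias that does not vanish with $n$. This is why Theorem 1 has an additive $\zeta^2$ term, whereas in ZLS Theorem 4.5 the error only multiplies $n^{-1/2}$.

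## Appendix C Deferred Proofs

### C.1 Theorem 1 Proof

We use the following standard fact. Let $\mathcal H$ be a class of functions bounded by $1$. Suppose its $L_2(Q)$ covering numbers at radius $\varepsilon\le1$ are at most $(C/\varepsilon)^{CV}$ for every probability measure $Q$. Then, with probability at least $1-\delta/(2K)$,
$$|(P_n-P)H|\le C\big(\sqrt{PH^2\,d/n}+d/n\big)\quad\text{for all }H\in\mathcal H. \tag{4}$$
This is Talagrand's inequality with the moment bound for VC-type classes, applied on the $O(\log n)$ sets $\{PH^2\le2^i/n\}$; see Giné and Koltchinskii (2006).

Assumption L at $u=0$, $v=1$ gives $\alpha\le2G$. Since $\mathcal E\le G$, we may assume $d\le n$.

**Step 1: Concentration.** Let $\mathcal G$ be the union of all segments between members of $\mathcal F$. Define
$$R_k(g)=\mathbb E[\mathbf 1\{D=k\}L(g(X),Y)],\qquad \|u\|_k^2=\mathbb E[\eta_ku^2],\qquad\|u\|^2=\mathbb Eu^2.$$
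For $g,g'\in\mathcal G$, put $u=g-g'$ and $\Delta=L(g(X),Y)-L(g'(X),Y)$. Let $W_k=\mathbf 1\{S=k\}-(1-\lambda)/K$. By (1),
$$P(W_k\Delta)=\lambda\big(R_k(g)-R_k(g')\big),\qquad\mathbb E[W_k^2\mid X]\le\lambda\eta_k+2/K.$$
Also, $\hat R_k(g)-\hat R_k(g')=P_n(W_k\Delta)+K^{-1}(\hat\lambda-\lambda)P_n\Delta$.

The class $\mathcal F$ has covering numbers at most $(C/\varepsilon)^{2V}$ (Haussler, 1995). Hence (4) applies to the $K+1$ classes $\{W_k\Delta/G\}$ and $\{\Delta/G\}$, and holds for all of them with probability at least $1-\delta$. On this event $|P_n\Delta|\le CG(\|u\|+d/n)$. Since $\zeta\le1/\lambda$, the inequality $\hat R_k(g)\le\hat R_k(g')$ implies
$$R_k(g)-R_k(g')\le CG\Big[r\|u\|_k+\Big(\frac r{\sqrt K}+\frac\zeta K\Big)\|u\|+r^2\Big].$$

**Step 2: Using overlap.** Fix $\tau\le1/K$ and let $\Phi_k=\mathbb E(\tau-\eta_k)_+$. As $|u|\le1$, we have $\tau\|u\|^2\le\|u\|_k^2+\Phi_k$. Apply the AM–GM inequality to the first two terms above, producing $\alpha\|u\|_k^2/16$ and $\alpha\tau\|u\|^2/16$. This gives
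$$\hat R_k(g)\le\hat R_k(g')\ \Longrightarrow\ R_k(g)\le R_k(g')+\frac\alpha8\|g-g'\|_k^2+\rho_k, \tag{5}$$
where
$$\rho_k=\frac{CG^2}{\alpha K\tau}\Big(r^2+\frac{\zeta^2}K\Big)+\frac{\alpha\Phi_k}{16}.$$

**Step 3: Two midpoint comparisons.** The empirical risk has signed weights and need not be convex, so we use curvature only for $R_k$. Fix $f\in\mathcal F$ and subtract a constant so that $R_k(f)=0$. Put
$$A=\alpha\|\tilde f_k-f\|_k^2,\qquad B=\alpha\|\hat f_k-\tilde f_k\|_k^2.$$
By (5), $R_k(\tilde f_k)\le A/8+\rho_k$.

First compare $\hat f_k$ with $g'=(\tilde f_k+f)/2$. Assumption L gives $R_k(g')\le A/16+\rho_k/2-A/4$, and $\alpha\|\hat f_k-g'\|_k^2\le2B+A/2$. Thus
$$R_k(\hat f_k)\le-A/8+B/4+3\rho_k/2.$$

Next compare $\hat f_k$ with $(\tilde f_k+\hat f_k)/2$, which is also feasible in the second minimization. This gives
$$R_k(\hat f_k)\le\tfrac12R_k(\hat f_k)+\tfrac12R_k(\tilde f_k)-B/4+B/32+\rho_k,$$
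and hence $R_k(\hat f_k)\le A/8-7B/16+3\rho_k$.

Averaging the two bounds yields $R_k(\hat f_k)\le9\rho_k/4$. Take the supremum over $f$ and sum over $k$. The event in Step 1 does not depend on $\tau$, so the theorem follows. ∎

*Proof of Remark 2.* Since $\hat R_k(\hat f_k)\le\inf_{\mathcal F}\hat R_k$,
$$\mathcal E(\hat f)\le\lambda^{-1}\sum_k\sup_{g,g'}|(P_n-P)W_k\Delta|+G\zeta.$$
Dudley's entropy bound with envelope $G|W_k|$ bounds the mean of the $k$th supremum by $CG\sqrt{V\,\mathbb EW_k^2/n}$. Sum these using $\sum_kW_k^2\le1$. Then apply McDiarmid's inequality to the sum, using $\sum_k|W_k|\le2$. ∎

### C.2 Theorem 2 Proof

**Step 1: Tools for both lower bounds.** In the benchmark model, write the mean as $1/2+\theta$ with $|\theta|\le1/2$, and let $Y'=Y-1/2$. Then
$$\mathbb P(Y'=\pm1)=\tfrac12\big(\tfrac12+\theta^2\pm\theta\big),\qquad\mathbb P(Y'=0)=\tfrac12-\theta^2. \tag{6}$$
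All three probabilities are at least $1/8$.

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Let distributions be indexed by $J$ signs, and suppose that flipping one sign gives Kullback–Leibler divergence at most $1/4$ between the sample laws. Suppose each sign alone determines its own mean $\mu_k(x)$, whose two values are $2s$ apart, and that $\mathbb P(X=x,D=k)\ge w$. Then every estimator has worst-case expected excess risk at least $cJws^2$. We bound divergences by $\chi^2$.

**Step 2: Construction.** Choose $t\in(0,1/K]$ with $t\varphi(t)=r_0^2$ if there is one, and otherwise take $t=1/K$. In both cases the infimum in the theorem is at most $2r_0^2/t$. Put $u=\min\{1,r_0^2/(Kt^2)\}$. In the first case $u=\varphi(t)/(Kt)$.

Give each $x\in[V]$ probability $u/V$, and put the remaining mass at $0$. For $x\in[V]$ and $j\le\lfloor K/2\rfloor$, take a sign $\sigma=\sigma_{x,j}$ and set
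$$\eta_{2j-1}=t,\quad\eta_{2j}=\frac2K-t,\qquad\theta_{2j-1}=\frac\sigma{16},\quad\theta_{2j}=-\frac{\sigma t}{16\,\eta_{2j}}.$$
All other pairs $(x,k)$ have $\eta_k=1/K$ and $\theta_k=0$.

Then $\Phi(\tau)\le Ku(\tau-t)_+$, which vanishes for $\tau\le t$. If $\tau>t$, we are in the first case, and convexity gives $Ku\tau=\tau\varphi(t)/t\le\varphi(\tau)$. So $\Phi\le\varphi$.

**Step 3: Divergence.** By (6), the law of $Y$ given $X$ does not depend on the signs. Flipping $\sigma_{x,j}$ therefore changes only four probabilities of $(S,Y)$ given $x$, each by $\lambda t/16$. Each of these is at least $1/(16K)$. The sample divergence is at most $n(u/V)K\lambda^2t^2/4\le1/4$.

Assouad's lemma gives the lower bound $cKut$. Finally, $Kut$ equals $r_0^2/t$ in the first case and $\min\{1,r_0^2/t\}$ in the second. ∎

### C.3 Lemma 3 Proof

On $\mathbb R^3$, define the symmetric bilinear form $[u,w]=u_0w_2-2u_1w_1+u_2w_0$. It satisfies
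$$[v(s),v(t)]=(s-t)^2,\qquad|[v(t),w]|\le\sqrt6\,\|w\|\quad(0\le t\le1).$$
Let $J=\sum_kp_kv(\theta_k)=\sum_km_k$, and use primes for the quantities of $\omega'$. Put $e_k=m_k-m_k'$. From (3),
$$\sum_kp'_k[v(\theta'_k),e_k]=\sum_kp'_ka_k(\theta_k-\theta'_k)^2+[J',z-z'],$$
$$-\sum_kp_k[v(\theta_k),e_k]=\sum_kp_ka'_k(\theta_k-\theta'_k)^2-[J,z-z'].$$
Adding these and using $J-J'=\sum_ke_k$ gives the identity
$$\sum_k(p'_ka_k+p_ka'_k)(\theta_k-\theta'_k)^2=\sum_k\big[p'_kv(\theta'_k)-p_kv(\theta_k)+z-z',\ e_k\big].$$
Both $z$ and $z'$ are nonnegative combinations of vectors $v(t)$ with total weight at most $1/K$. The right side is therefore at most
$$\sqrt6\sum_k(p_k+p'_k+2/K)\|e_k\|\le4\sqrt6\max_k\|e_k\|\le10\|m-m'\|.\qquad∎$$

### C.4 Theorem 4 Proof

Put $\gamma=b\sqrt{Kd/n}$, so that $\beta=\gamma/(4000Kb^2)$. Every vector $m(\omega)$ has nonnegative entries and satisfies $\sum_k\|m_k\|\le\sqrt3$. Hence all points in the convex hull of these vectors have norm at most $2$, and any two are at squared distance at most $6$.

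**Step 1: One prediction for many local models.** Take local models $\omega^j=(\theta^j,p^j,a^j)$ for $j\le N$, with moment vectors $m^j$, and any vector $\bar m$. We claim that some $h\in[0,1]^K$ satisfies, for every $j$,
$$\sum_kp_k^ja_k^j(h_k-\theta_k^j)^2\le40K\big(\|m^j-\bar m\|^2/\gamma+\gamma\big). \tag{7}$$

Let $s_j=\|m^j-\bar m\|+\gamma$. For each $k$, choose $i$ maximizing $p_k^i/s_i$ and set $h_k=\theta_k^i$. Lemma 3 gives $p_k^ia_k^j(h_k-\theta_k^j)^2\le10(s_i+s_j)$. Since $p_k^j\le p_k^is_j/s_i$,
$$p_k^ja_k^j(h_k-\theta_k^j)^2\le10(s_j+s_j^2/s_i)\le20s_j^2/\gamma.$$
Summing over $k$ proves (7).

**Step 2: The value of each round.** We claim that, for every $x$ and all positive weights $w$,
$$\min_{h,\phi}\ \max_j\max_{(p,a)\in\mathcal A_j}\Psi_j\le Kd/n. \tag{8}$$

Each $\Psi_j$ is continuous, convex in $(h,\phi)$ and concave in $(p,a)$. By the minimax theorem, it suffices to bound the average of $\Psi$ under an arbitrary probability measure on the disjoint union of the compact convex sets $\mathcal A_j$. We may choose $(h,\phi)$ after seeing that measure. By concavity, we may replace its part on $\mathcal A_j$ by a mass $q_j$ at the barycenter $(p^j,a^j)$.

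Let $m^j=m(g^j(x),p^j,a^j)$ and define
$$H=\sum_j\frac{q_jw_j}{q_j+w_j}\in(0,\tfrac12],\qquad\kappa=\frac H{1-H},\qquad\bar m=\frac1H\sum_j\frac{q_jw_j}{q_j+w_j}m^j,$$
$$u_j=q_jm^j-\kappa w_j\bar m,\qquad\phi^j=\frac{u_j}{b^2(q_j+w_j)},\qquad Q=\sum_j\frac{\|u_j\|^2}{q_j+w_j}.$$
Since $\sum_jw_j^2/(q_j+w_j)=1-H$, we have $\sum_jw_j\phi^j=0$. Also $\|\phi^j\|\le2/b^2\le1$, so $\phi$ is feasible. Moreover,
$$\sum_jq_j\langle\phi^j,m^j\rangle=\sum_j\langle\phi^j,u_j\rangle=\frac Q{b^2},\qquad\frac{b^2}2\sum_j(q_j+w_j)\|\phi^j\|^2=\frac Q{2b^2}. \tag{9}$$

We next show that
$$\sum_jq_j\|m^j-\bar m\|^2\le48Q. \tag{10}$$
The first coordinate of $u_j$ is $q_j-\kappa w_j$. Therefore both vectors
$$q_j(m^j-\bar m)=u_j-(q_j-\kappa w_j)\bar m,\qquad\kappa w_j(m^j-\bar m)=u_j-(q_j-\kappa w_j)m^j$$
have norm at most $3\|u_j\|$. It follows that $q_j(q_j+\kappa w_j)\|m^j-\bar m\|^2\le18\|u_j\|^2$. As $\kappa\le1$, the left side of (10) is at most $18Q/\kappa$, which suffices if $\kappa\ge1/2$. If $\kappa<1/2$, then
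$$\tfrac12<\sum_j(q_j-\kappa w_j)\le\sum_j\|u_j\|\le\sqrt{2Q}.$$
In that case the left side of (10) is at most $6\le48Q$.

Now take $h$ from Step 1. For $p\ge0$ and $|y|\le1$, we have $\tau[py^2-(\tau-p)_+]\le p^2y^2$. Together with $\lambda_jp^j_k\le a^j_k$, this bounds $\ell_j$ by the left side of (7). By (7), (9) and (10),
$$\sum_jq_j\Psi_j\le40K\beta\Big(\frac{48Q}\gamma+\gamma\Big)-\frac Q{2b^2}\le\frac{\gamma^2}{100b^2}\le\frac{Kd}n.$$
This proves (8).

**Step 3: An expert close to the truth.** Fix a deterministic $\tau$ attaining the infimum in the theorem. Since $\mathcal E\le1$, we may assume $bK^{3/2}r/\tau\le1$. Then $d\le n$ and $\lambda,\tau\ge1/n$.

The rounded values of $f$ on $l$ points are determined by $ln$ threshold comparisons. By Sauer's lemma, they form at most $(ln+1)^V$ patterns. In particular, $\log N\le CKd$.

Let $g_k\in\mathcal F_0$ agree with the rounded $\mu_k$ on the first $\lfloor n/2\rfloor$ covariates. We use the following bound of Blumer et al. (1989). For a class of sets with growth function $\Pi$, with probability at least $1-\delta'$, every set missed by $l$ sample points has probability at most $(2/l)\log_2(2\Pi(2l)/\delta')$.

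Apply it with $\delta'=\delta/(5K)$ to the sets where a rounded function differs from the rounded $\mu_k$. With probability at least $1-\delta/5$, the function
$$\xi=\sum_k\eta_k|g_k-\mu_k|\in[0,1]$$
has $\mathbb E\xi\le CKd/n$. Condition on the first part of the sample and on this event. By Chernoff's bound, $\sum_t\xi(X_t)\le CKd$ except with probability $\delta/5$.

From now on, $j$ denotes a fixed expert with $g^j=g$, $\lambda_j\in[\lambda/2,\lambda]$ and $\tau_j\in[\tau/2,\tau]$.

**Step 4: Summing over rounds.** Let $\mathbb E_t$ condition on the past and on $X_t$. Write $\phi_t=\phi_t(X_t)$, let $w_{i,t}$ be the weights in round $t$, and put $\bar M_t=N^{-1}\sum_iM_{i,t}$.

We have $\sum_iw_{i,t}\phi_t^i=0$ and $\mathbb E_t\|Z_t\|^2\le b^2$. Also $1/\psi(y)\le\psi(-y)$, because $\psi(y)\psi(-y)=1+y^4/4$. Consequently,
$$\mathbb E_t\frac{\bar M_t}{\bar M_{t-1}}\le\exp\Big(\frac{b^2}2\sum_iw_{i,t}\|\phi_t^i\|^2\Big),\qquad\mathbb E_t\frac{M_{j,t-1}}{M_{j,t}}\le\exp\Big(-\langle\phi_t^j,\mathbb E_tZ_t\rangle+\frac{b^2}2\|\phi_t^j\|^2\Big).$$
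Dividing each ratio by its bound and multiplying over $t$ gives two nonnegative supermartingales starting at $1$. Apply Markov's inequality to each and use $M_{j,T}\le N\bar M_T$. Except with probability $2\delta/5$,
$$\sum_t\Big[\langle\phi_t^j,\mathbb E_tZ_t\rangle-\frac{b^2}2\Big(\|\phi_t^j\|^2+\sum_iw_{i,t}\|\phi_t^i\|^2\Big)\Big]\le\log N+2\log\frac5\delta. \tag{11}$$

Here $\mathbb E_tZ_t=m(\mu(X_t),p,a)$, where $p=\eta(X_t)$ and $a_k=\Lambda(X_t,k)p_k$. This pair $(p,a)$ lies in $\mathcal A_j$. Since $v$ is $\sqrt5$-Lipschitz on $[0,1]$, replacing $\mu$ by $g$ changes $m$ by at most $\sqrt5\,\xi(X_t)$. Sum (8) over the rounds and use (11) and $\|\phi^j_t\|\le1$ to obtain
$$\beta\sum_t\ell_j\big(X_t,h_t(X_t),\eta(X_t)\big)\le CKd. \tag{12}$$

**Step 5: Population risk.** The function $h_t$ is determined before $X_t$ is drawn, and $\ell_j/(\lambda_j\tau_j)\in[-1,1]$. By Azuma's inequality and (12), except with probability $\delta/5$,
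$$\frac1T\sum_t\sum_k\mathbb E_X\big[\eta_k(h_{t,k}-g_k)^2\big]\le\Phi(\tau_j)+\frac{CKd}{\beta T\lambda_j\tau_j}+C\sqrt{\frac dn}\le\Phi(\tau)+\frac{CbK^{3/2}r}\tau.$$
Replacing $g$ by $\mu$ costs at most $2\mathbb E\xi\le CKd/n$, which is absorbed in the last term. Since $\mathcal E(f)=\sum_k\mathbb E[\eta_k(f_k-\mu_k)^2]$, Jensen's inequality gives the bound for $\hat f$. The failure probabilities sum to $\delta$.

For the bound without overlap, use $\Phi(\tau)\le K\tau$ at $\tau=K^{1/4}\sqrt{br}$. If this value exceeds $1/K$, the claim follows from $\mathcal E\le1$. ∎

### C.5 Theorem 5 Proof

**Step 1: Two local models.** Fix $0<t\le1/(8K)$ with $t\ge\tau$, and $0<s\le1/2$. Let $P_0=1-(K-2)t\ge7/8$. For a sign $\sigma$, use the outcome law (6) with means $1/2+\theta_k$ and the following parameters.

| Group | $p_k$ | $a_k$ | $\theta_k$ |
|---|---|---|---|
| $1$ | $P_0(2-\sigma)/4$ | $\lambda P_0$ | $st(\sigma+2K-2)/P_0$ |
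| $2$ | $P_0(2+\sigma)/4$ | $\lambda P_0$ | $st(\sigma-2K+2)/P_0$ |
| $k\ge3$ | $t$ | $\lambda t$ | $s\sigma$ |

We have $|\theta_k|\le s$ and $p_k\ge t$. The retention probabilities $a_k/p_k$ lie in $\{\lambda,4\lambda/3,4\lambda\}$. Let $X$ be uniform on $[V]$, with a separate sign at each point.

**Step 2: Matching moments.** By (6), the conditional law of $(S,Y)$ is determined by the vectors
$$m_k=a_kv(\theta_k)-\frac1K\sum_la_lv(\theta_l)+\frac1K\sum_lp_lv(\theta_l).$$
The pooled first moment is
$$\sum_lp_l\theta_l=st\sigma\,[1-(K-1)+(K-2)]=0.$$
The pooled second moment does not depend on $\sigma$, because flipping $\sigma$ negates the $\theta_l$ and exchanges groups 1 and 2.

The $a_k$ do not depend on $\sigma$. Changing $\sigma$ from $-1$ to $1$ increases every $a_k\theta_k$ by the same amount, $2\lambda st$, and this cancels in $m_k$.

Hence only the last coordinates of $m_1$ and $m_2$ change. They change by $\Delta$ and $-\Delta$, where
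$$\Delta=8(K-1)\lambda s^2t^2/P_0\le10K\lambda s^2t^2.$$

**Step 3: Divergence.** For $k=1,2$, we have $\mathbb P(S=k\mid X)\ge1/K$, since $a_1=a_2$ is the largest of the $a_l$. The three probabilities $\mathbb P(S=k,Y=y\mid X)$ are therefore at least $1/(8K)$. They change in absolute value by $\Delta/2$, $\Delta$ and $\Delta/2$. Flipping one sign gives sample divergence at most
$$\frac nV\,24K\Delta^2\le\frac{2400K^3s^4t^4}{r_0^2}.$$
This is at most $1/4$ when $s^2=\min\{1/4,\ r_0/(100K^{3/2}t^2)\}$.

**Step 4: Risk.** For $K\ge3$, apply Assouad's lemma from Appendix C.2 to group 3. It gives the lower bound $cts^2\ge c_K\min\{t,r_0/t\}$. The choice $t=\max\{\tau,\min(\sqrt{r_0},1/(8K))\}$ proves the first claim.

For $K=2$, take $t=1/16$ and apply the lemma to group 1. Its probability is at least $1/4$ and its two means are $2st$ apart. The lower bound is $cs^2t^2\ge c\min\{1,r_0\}$. ∎
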